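# Certifying Multi-Sensor Fusion Systems with One Gaussian Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

A camera–LiDAR fusion system should keep detecting a vehicle when that vehicle turns or moves. The COMMIT framework of Huang, Chu, Li, Xu and Li certifies this property by smoothing the detector and evaluating it at finitely many transformation parameters. Its main theorem rests on a Lipschitz lemma quoted from earlier work. In this work, we give a self-contained proof that consists of one Gaussian identity and one sign check. It uses no derivative, extremal problem, or likelihood-ratio threshold.

The statement needs one correction. As printed, it lets the two sensors choose different nearest parameters, and we show by example that it is then false. We prove two correct forms without additional hypotheses: one keeps the original evaluation points, and the other keeps the original constants. The printed inequality follows verbatim whenever the covering property asserted in its original proof holds.

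## 1 Introduction

Autonomous vehicles perceive their surroundings through multi-sensor fusion systems (MSFs), which combine images with point clouds. A semantic transformation, such as rotating the vehicle ahead, changes both inputs at once. Huang et al. [1] certify MSFs against such transformations by randomized smoothing [2, 4]. Their main result [1, Theorem 3.1] bounds a percentile of the noisy detection confidence, over a continuum of transformations, by lower percentiles at finitely many *anchor* parameters.

Three issues arise in proving this certificate from first principles. (1) **Imported analysis**: the original proof quotes a Lipschitz lemma [3], whose proof differentiates a Gaussian convolution and solves a constrained extremal problem. (2) **Degenerate output distributions**: detector outputs can have atoms, so the distribution function at a percentile need not equal the percentile level, and its Gaussian quantile can be infinite. (3) **Mismatched anchors**: the anchor nearest in the image need not be the anchor nearest in the point cloud.

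We handle them as follows. (1) We choose the origin so that the position on a line and the Gaussian percentile level are the same parameter. The required inequality then says that one integrand is monotone. (2) We compare the sets whose suprema define the percentiles, so degenerate distributions need no separate treatment. (3) We measure the distance to an anchor in both modalities jointly.

**Technical Contributions.**

- We give a short proof of the corrected detection certificate (Lemma 3.1 and Theorem 3.2). The whole argument is Appendix A.1, and its only input is the formula for the Gaussian density. It also proves the two-sided certificate for box coordinates.
- We give a counterexample to the printed statement (Section 4.1). We also show that the grid radius used in [1] for rotation and shifting remains valid (Lemma 3.4).

## 2 Related Work

**Gaussian smoothing certificates.** The sharp bound on the Gaussian measure of a shifted set is classical; see Kuelbs and Li [8]. Cohen et al. [2] derived it from the Neyman–Pearson lemma [6] and applied it to robustness. Salman et al. [3] and Levine et al. [5] gave alternative proofs. Chiang et al. [4, Lemma 1] deduced the percentile form, which is the closest earlier result. Our Lemma 3.1 is essentially their inequality, and our contribution to it is the proof. The sign check in that proof is the single-crossing idea of Karlin and Rubin [7], itself a relative of the Neyman–Pearson argument.

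**Semantic and multi-modal certification.** Covering a transformation by anchors with a bounded interpolation error appears in TSS [9]. The two-sensor setting, the grid argument of Lemma 3.4, and the geometry of Theorem 3.6 are due to [1]. Other multi-modal certificates treat sparse perturbations [10] or mixed discrete and continuous ones [11]. All statement numbers and comments concerning [1] refer to its arXiv version.

## 3 Robustness Certification via Percentile Monotonicity

We first fix the setting and recall the printed claim. We then state the monotonicity lemma and the certificates that follow from it.

### 3.1 Threat Model and Certification Claim

**Notation.** An input is an image $x\in\mathbb R^d$ together with a point cloud $p\in\mathbb R^{3\times N}$. Norms are Euclidean, and $\Phi$ is the standard normal distribution function. Let $g(x,p)$ be any real-valued Borel function, such as a detection confidence or a box coordinate. For independent noises $\delta_x\sim\mathcal N(0,\sigma_x^2I)$ and $\delta_p\sim\mathcal N(0,\sigma_p^2I)$ with $\sigma_x,\sigma_p>0$, define

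$$
h_q(x,p)=\sup\{y\in\mathbb R:\ \Pr[g(x+\delta_x,p+\delta_p)\le y]\le q\}.
$$

We take $0<q<1$, since $h_0$ and $h_1$ do not depend on the input. For $\varepsilon\ge0$, write

$$
q^{\pm}(\varepsilon)=\Phi\big(\Phi^{-1}(q)\pm\varepsilon\big).
$$

**Threat model.** The adversary picks a parameter $z\in\mathcal S$ and presents $x_z=T_x(x,z)$ and $p_z=T_p(p,z)$. We assume no regularity of $T_x$ or $T_p$. Given anchors $\alpha_1,\dots,\alpha_M\in\mathcal S$, the interpolation errors of [1] are

$$
M_x=\sup_{z\in\mathcal S}\min_i\|x_z-x_{\alpha_i}\|,\qquad
M_p=\sup_{z\in\mathcal S}\min_i\|p_z-p_{\alpha_i}\|.
$$

The *separate radius* $\varepsilon_0$ and the *joint radius* $\rho$, both taken to be finite, are

$$
\varepsilon_0=\sqrt{\frac{M_x^2}{\sigma_x^2}+\frac{M_p^2}{\sigma_p^2}},\qquad
\rho=\sup_{z\in\mathcal S}\min_i\sqrt{\frac{\|x_z-x_{\alpha_i}\|^2}{\sigma_x^2}+\frac{\|p_z-p_{\alpha_i}\|^2}{\sigma_p^2}}.
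$$

**Certification claim.** For $g$ with values in $[0,1]$, Theorem 3.1 of [1] asserts that

$$
h_q(x_z,p_z)\ \ge\ \min_i h_{q^-(\varepsilon_0)}(x_{\alpha_i},p_{\alpha_i})\qquad\text{for all }z\in\mathcal S. \tag{1}
$$

Its proof [1, Appendix B.1] treats the following covering property as a consequence of the definitions:

$$
\forall z\in\mathcal S\ \ \exists i:\qquad \|x_z-x_{\alpha_i}\|\le M_x\quad\text{and}\quad\|p_z-p_{\alpha_i}\|\le M_p. \tag{2}
$$

The definitions supply only one index for each sensor, and these indices may differ. Section 4.1 shows that both (1) and (2) can fail.

### 3.2 Comparing Smoothed Outputs along a Line

We measure each modality in units of its noise. Put $f(a,b)=g(\sigma_xa,\sigma_pb)$, let $G$ be a standard Gaussian vector in $\mathbb R^{d+3N}$, and define

$$
H(u,t)=\sup\{y\in\mathbb R:\ \Pr[f(u+G)\le y]\le\Phi(t)\}.
$$

Then

$$
h_{\Phi(t)}(x,p)=H\big((x/\sigma_x,\ p/\sigma_p),\ t\big). \tag{3}
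$$

**Lemma 3.1.** *If $\|v-u\|\le t-s$, then $H(u,s)\le H(v,t)$.*

*Proof Sketch.* Parametrize the line through $u$ and $v$ at unit speed, so that it passes through $u$ at time $s$. At time $\lambda$, take the probability that the noisy output is at most $y$, subtract $\Phi(\lambda)$, and multiply by $e^{\lambda^2/2}$. The result is the expectation of a quantity that is pointwise nonincreasing in $\lambda$. Once nonpositive, it therefore stays nonpositive. Appendix A.1 writes this out.

### 3.3 General Detection and Coordinate Certification

**Theorem 3.2.** *In the setting of Section 3.1, the following hold for every $z\in\mathcal S$.*

*(a) Original evaluation points. For every $\varepsilon\ge\rho$,*

$$
\min_i h_{q^-(\varepsilon)}(x_{\alpha_i},p_{\alpha_i})\ \le\ h_q(x_z,p_z)\ \le\ \max_i h_{q^+(\varepsilon)}(x_{\alpha_i},p_{\alpha_i}).
$$

*(b) Original constants.*

$$
\min_{i,j} h_{q^-(\varepsilon_0)}(x_{\alpha_i},p_{\alpha_j})\ \le\ h_q(x_z,p_z)\ \le\ \max_{i,j} h_{q^+(\varepsilon_0)}(x_{\alpha_i},p_{\alpha_j}).
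$$

*In particular, (1) holds whenever $\rho\le\varepsilon_0$, and hence whenever (2) holds.*

*Remark 3.3.* Appendix A.1 contains the proof. Since $g$ may be unbounded and the bounds are two-sided, the theorem also gives the coordinate certificate [1, Theorem 3.5], with the same correction. When $\rho<\varepsilon_0$, part (a) certifies with a higher percentile than (1).

To bound $\rho$ in practice, let $\mathcal S\subset\mathbb R^m$ be a box divided by a rectangular grid, and take the grid vertices as anchors. Define

$$
E_x=\sum_{k=1}^m\max\big\{\|x_\beta-x_{\beta'}\|:\ [\beta,\beta']\text{ is a grid edge parallel to axis }k\big\},
$$

and define $E_p$ likewise.

**Lemma 3.4.** *Suppose that on each grid cell, each of $\|x_z-x_{z'}\|$ and $\|p_z-p_{z'}\|$ is maximized at some pair of vertices. Then*

$$
\rho\le\sqrt{E_x^2/\sigma_x^2+E_p^2/\sigma_p^2}.
$$

*Remark 3.5.* The hypothesis is the fine partition assumption [1, Assumption A.1] applied to the cells, and Appendix A.2 gives the proof. For $m=1$, which covers rotation and shifting, $E_x$ and $E_p$ are exactly the bounds of [1, Lemma 3.3]. Under that assumption, the failure of (1) therefore does not affect certificates computed from those bounds. For $m\ge2$, our maximum also includes the edges in the upper faces of $\mathcal S$, which the index set in [1] omits.

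### 3.4 IoU Certification from Coordinate Intervals

For completeness, we recall how coordinate intervals, such as those of Theorem 3.2, bound the intersection over union (IoU). Nothing above depends on this subsection.

A box has horizontal center $c\in\mathbb R^2$, vertical center $y$, heading $r$, and sizes $w,h,l\ge0$. It is the product of $[y-h/2,y+h/2]$ with a rectangular *footprint*. The corners of the footprint are $c+R_r(\pm w/2,\pm l/2)$, where $R_r$ is rotation by $r$. Suppose each of the seven coordinates is confined to an interval, whose endpoints we mark by underlines and overlines. Fix a ground-truth box $B_{gt}$ of positive volume, with footprint $S_{gt}$.

For fixed $(w,l)$, enclose the possible positions of each corner in the smallest axis-parallel rectangle. Let $C(w,l)$ be the convex hull of these four rectangles, and put

$$
\eta(h)=\max\Big\{0,\ \min_{y\in[\underline y,\overline y]}\min\big\{h,\ h_{gt},\ \tfrac{h+h_{gt}}2-|y-y_{gt}|\big\}\Big\},
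$$

$$
J(w,h,l)=\eta(h)\,\big(wl-\operatorname{Area}(C(w,l)\setminus S_{gt})\big).
$$

**Theorem 3.6** ([1, Theorem 3.6]). *Every box $B$ with coordinates in the given intervals satisfies*

$$
\operatorname{IoU}(B,B_{gt})\ \ge\ \frac{J(\underline w,\underline h,\underline l)}{\operatorname{Vol}(B_{gt})+\overline w\,\overline h\,\overline l-J(\overline w,\overline h,\overline l)}.
$$

Appendix A.3 gives a condensed form of the argument in [1].

## 4 Analytical Evaluation

We now check that the correction is necessary and that the radius is sharp. We then compare our proof with the earlier ones.

### 4.1 Necessity of the Correction

**Counterexample to (1).** Take $d=N=1$, $\sigma_x=\sigma_p=1$, $q=1/2$, and $\mathcal S=[-4,4]$, with anchors $\pm4$. Let

$$
x_z=\max(z,0),\qquad p_z=(\max(-z,0),\,0,\,0),\qquad g(x,p)=\mathbf 1[\max(x,p_1)>1].
$$

Each modality sweeps a segment of length $4$, and the anchors give its two endpoints. Hence $M_x=M_p=2$ and $q^-(\varepsilon_0)=\Phi(-\sqrt8)$.

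- At $z=0$, the noisy output is $0$ with probability $\Phi(1)^2>1/2$. The left side of (1) is therefore $0$.
- At either anchor, the noisy output is $0$ with probability $\Phi(-3)\Phi(1)<\Phi(-\sqrt8)$. The right side of (1) is therefore $1$.

Thus (1) reads $0\ge1$. This transformation is continuous, and it satisfies the fine partition assumption because each modality moves monotonically along a line.

**No other percentile repairs it.** Keep $g$, but let $x_z=L\,\mathbf 1[z=4]$ and $p_z=(L\,\mathbf 1[z=-4],0,0)$. Now $M_x=M_p=0$ for every $L$, and the left side of (1) at $z=0$ is still $0$. At the anchors, the probability of output $0$ tends to $0$ as $L\to\infty$. So no positive level depending only on $q,M_x,M_p,\sigma_x,\sigma_p$ can replace $q^-(\varepsilon_0)$ in (1).

**Sharpness.** In normalized coordinates, take one anchor $u$ and one attacked input $v=u+\rho\omega$, where $\|\omega\|=1$. For $f(a)=\Phi(-\langle\omega,a-u\rangle)$, we have $H(v,t)=\Phi(t-\rho)$ and $H(u,t-\varepsilon)=\Phi(t-\varepsilon)$. The lower bound of Theorem 3.2(a) is then an equality at $\varepsilon=\rho$ and fails for every smaller $\varepsilon$.

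### 4.2 Comparison with Earlier Proofs

Taking $f$ to be the indicator of the complement of a Borel set $A$ turns Lemma 3.1 into the sharp Gaussian shift inequality:

$$
\Pr[u+G\in A]\le\Phi(s)\quad\Longrightarrow\quad\Pr[v+G\in A]\le\Phi(s+\|v-u\|).
$$

This is already a one-anchor case of the certificate, so every self-contained proof must establish it. The earlier routes do so as follows.

- **Lipschitz route [3, 4, 1].** Differentiate the smoothed function and its composition with $\Phi^{-1}$. Maximize a directional derivative under a mass constraint. Integrate the resulting bound.
- **One-dimensional route [5].** Rotate the coordinates and integrate out all but one. Change variables by $\Phi$. Identify the worst-case function.
- **Neyman–Pearson route [2].** Prove the Neyman–Pearson lemma. Construct a half-space of prescribed mass. Find the threshold that makes it a likelihood-ratio region. Compute its mass under the shifted Gaussian.

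Our proof replaces each of these sequences by identity (4) below and a check of signs. The Neyman–Pearson route is the closest, since its lemma is also proved by a sign comparison. We claim an economy over that route rather than a new principle: the choice of origin makes the half-space, the threshold, and both mass computations part of a single formula.

## 5 Conclusion

We proved the detection and coordinate certificates of COMMIT from one monotone Gaussian integral. The printed statements fail in general because the two sensors may select different anchors. They become correct if one uses the joint radius or evaluates mixed pairs of anchors, and the grid radius for rotation and shifting needs no change.

## A Proofs

- Appendix A.1 is the complete proof of the main theorem.
- Appendices A.2 and A.3 prove the supplementary grid and IoU bounds.

### A.1 Proof of Lemma 3.1 and Theorem 3.2: Detection and Coordinate Certification

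**Lemma 3.1** (restated). *If $\|v-u\|\le t-s$, then $H(u,s)\le H(v,t)$.*

*Proof.* Raising $s$ cannot lower $H(u,s)$, so we may assume $v-u=(t-s)\omega$ for a unit vector $\omega$. Put $o=u-s\omega$, so that

$$
u=o+s\omega,\qquad v=o+t\omega .
$$

Fix $y\in\mathbb R$ and let $Z=\langle\omega,G\rangle$. For any real $\lambda$, the vector $\lambda\omega+G$ has density $a\mapsto e^{\lambda\langle\omega,a\rangle-\lambda^2/2}$ with respect to the law of $G$. It lies in the half-space $\{a:\langle\omega,a\rangle>0\}$ with probability $\Phi(\lambda)$. Therefore

$$
e^{\lambda^2/2}\Big(\Pr[f(o+\lambda\omega+G)\le y]-\Phi(\lambda)\Big)
=\mathbb E\Big[\big(\mathbf 1[f(o+G)\le y]-\mathbf 1[Z>0]\big)\,e^{\lambda Z}\Big]. \tag{4}
$$

Where $Z>0$, the difference of indicators is nonpositive and $e^{\lambda Z}$ is increasing in $\lambda$. Where $Z\le0$, the difference is nonnegative and $e^{\lambda Z}$ is nonincreasing in $\lambda$. So both sides of (4) are nonincreasing in $\lambda$.

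In particular, if the left side is nonpositive at $\lambda=s$, it is nonpositive at $\lambda=t$. That is, every $y$ in the set defining $H(u,s)$ belongs to the set defining $H(v,t)$. ∎

*Proof of Theorem 3.2.* Fix $z\in\mathcal S$, and write

$$
t=\Phi^{-1}(q),\qquad v=(x_z/\sigma_x,\ p_z/\sigma_p),\qquad u_{ij}=(x_{\alpha_i}/\sigma_x,\ p_{\alpha_j}/\sigma_p).
$$

For (a), the definition of $\rho$ gives a point $u=u_{ii}$ with $\|v-u\|\le\varepsilon$. For (b), set $\varepsilon=\varepsilon_0$, and choose $i$ nearest for the image and $j$ nearest for the point cloud. Then $u=u_{ij}$ satisfies $\|v-u\|\le\varepsilon$. In both cases, Lemma 3.1 gives

$$
H(u,t-\varepsilon)\le H(v,t)\le H(u,t+\varepsilon),
$$

and (3) turns this into the stated bounds. Finally, (2) implies $\rho\le\varepsilon_0$, and in that case (a) with $\varepsilon=\varepsilon_0$ gives (1). ∎

### A.2 Proof of Lemma 3.4: Upper Bound for the Joint Radius

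*Proof.* Given $z\in\mathcal S$, let $\alpha$ be any vertex of a cell containing $z$. Any two vertices of that cell are joined by a path with at most one edge parallel to each axis. By the triangle inequality, their images are within $E_x$ of each other and their point clouds are within $E_p$. The hypothesis then gives $\|x_z-x_\alpha\|\le E_x$ and $\|p_z-p_\alpha\|\le E_p$. Both bounds use the same anchor $\alpha$, so the bound on $\rho$ follows. ∎

### A.3 Proof of Theorem 3.6: IoU Certification

*Proof.* Let $B'$ be a box with sizes $(w,h,l)$ whose center and heading lie in the given intervals. Its vertical overlap with $B_{gt}$ has length

$$
\max\big\{0,\ \min\{h,\ h_{gt},\ \tfrac{h+h_{gt}}2-|y-y_{gt}|\}\big\}\ \ge\ \eta(h)\ \ge\ 0 .
$$

Its footprint $S'$ is the convex hull of its corners, so $S'\subseteq C(w,l)$. Hence

$$
\operatorname{Vol}(B'\cap B_{gt})\ \ge\ \eta(h)\big(wl-\operatorname{Area}(S'\setminus S_{gt})\big)\ \ge\ J(w,h,l). \tag{5}
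$$

Let $B^-\subseteq B\subseteq B^+$ be the boxes with the center and heading of $B$ and with the smallest and largest allowed sizes. Write $D$ for the denominator in the theorem. Applying (5) to $B^-$ and $B^+$ gives

$$
\operatorname{Vol}(B\cap B_{gt})\ge J(\underline w,\underline h,\underline l),\qquad
0<\operatorname{Vol}(B\cup B_{gt})\le\operatorname{Vol}(B^+\cup B_{gt})\le D .
$$

Thus $\operatorname{IoU}(B,B_{gt})\ge\operatorname{Vol}(B\cap B_{gt})/D\ge J(\underline w,\underline h,\underline l)/D$. ∎
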